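# A short proof of sure screening for the pseudo value method with life-time data

Claude

*Autonomous unpublished manuscript*

**Abstract:** The pseudo value method of Sit, Xing, Xu and Gu selects variables in a survival model by running the orthogonal greedy algorithm on a penalized estimate of the linear predictor. Their main theorem says that all relevant variables are selected with probability tending to one. It assumes bounded covariates, an $\ell_1$-accurate penalized estimate, summable coefficients whose non-zero values are not too small, a sparse eigenvalue bound and a suitable number of iterations. We give a short proof under these assumptions. Because the pseudo values are an exact linear combination of the covariates, the mean squared residual after $m$ steps is $O(1/m)$, whereas a small model that omits a relevant variable leaves a larger residual. The only probabilistic tool is Hoeffding's inequality.

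The same comparison shows that the high-dimensional information criterion does not stop too early. With one more elementary lemma, it shows that trimming removes no relevant variable.

*Key words and phrases:* High-dimensional information criterion, orthogonal greedy algorithm, pseudo values, semiparametric models and sure screening.

## 1 Introduction

Studies of censored survival times often record far more covariates than subjects. A basic demand on a selection procedure in this setting is sure screening (Fan & Lv 2008): the selected set should contain every relevant variable with probability tending to one. Sit et al. (2019) approached the problem with their pseudo value method (PVM), which first estimates each subject's linear predictor and then treats the estimates as the responses of a linear regression. The preconditioning of Paul et al. (2008) is a related device. PVM selects by the orthogonal greedy algorithm (OGA) and the high-dimensional information criterion (HDIC) of Ing & Lai (2011), and Sit et al. describe their two theorems as modifications of Theorems 3–5 of that paper.

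For linear models, Ing & Lai (2011) obtained sure screening from a bound on the population prediction error; see also Ing (2020). They compare sample and population selection scores uniformly over all small models, deduce that the sample path is a weak greedy path in the population, and apply the rate of Temlyakov (2000). The resulting bound is incompatible with the omission of a relevant variable.

A shorter route shows that each step gains a fixed amount while a relevant variable is missing. Versions of it appear in Wang (2009), Cheng et al. (2015), Somani et al. (2018) and, more recently, Zhu (2026). One separates the score into a signal part and an error part, bounds the first from below after projecting out the current model, bounds the second from above, and adds up the gains.

The aim of this paper is to prove the theorems of Sit et al. (2019), under their conditions, with neither a population algorithm nor a signal and error analysis of the scores. The pseudo values are themselves a linear combination of the columns of the design matrix. The classical greedy approximation bound of DeVore & Temlyakov (1996) therefore applies to them directly, in the sample and with no error term. The estimation error then enters through a single triangle inequality. We keep Ing & Lai's idea of comparing a rate with the cost of omitting a variable, but make the comparison on the residual sum of squares. Since HDIC is built from that quantity, one comparison serves both theorems.

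Section 2 describes the procedure and states the theorems. Section 3 compares the argument with earlier ones. Complete proofs follow in the Supplementary Materials.

## 2 Methodology and Algorithm

Let $z=(z_1,\ldots,z_p)^\top$ be the covariate vector, where $p=p_n$, and let the survival time depend on $z$ through $z^\top\beta$. The covariate vectors $\mathbf Z_1,\ldots,\mathbf Z_n$ of the subjects are independent copies of $z$. They form the rows of an $n\times p$ matrix $X$ with columns $x_1,\ldots,x_p$. On $\mathbb R^n$ we use $\langle u,u'\rangle=n^{-1}\sum_i u_iu_i'$ and $\|u\|^2=\langle u,u\rangle$. Coefficient vectors carry the usual norms $\|\cdot\|_1$ and $\|\cdot\|_2$. The set of relevant variables is $N_n=\{j:\beta_j\ne0\}$.

PVM runs as follows.

**Stage 1:** A model-specific objective, such as a marginal likelihood or a rank-based loss, is optimized as a function of the vector of linear predictors. This vector is confined to the column space of $X$.

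**Stage 2:** The optimization is repeated with a penalty on the corresponding coefficients. Its output is a penalized estimate $\tilde\beta$ and the pseudo values
$$\hat{\mathbf Y}=X\tilde\beta. \tag{2.1}$$

**Stage 3:** OGA and HDIC are applied to the regression of $\hat{\mathbf Y}$ on $X$.

### 2.1 The Orthogonal Greedy Algorithm

For an index set $J$, let $r(J)$ be the residual of $\hat{\mathbf Y}$ after orthogonal projection on the span of $\{x_j:j\in J\}$, and put $R(J)=\|r(J)\|^2$. Starting from $\hat J_0=\emptyset$, OGA forms $\hat J_{k+1}$ by adding to $\hat J_k$ an index that attains
$$\mu_k=\max_{j\notin\hat J_k}\frac{|\langle r(\hat J_k),x_j\rangle|}{\|x_j\|}.$$
Here $0/0=0$, and ties may be broken in any way. The algorithm runs for $K_n\le p_n$ steps.

### 2.2 Asymptotic Properties

Let $\sigma_j$ be the standard deviation of $z_j$ and $z(J)=(z_j)_{j\in J}$. Put $\Gamma(J)=\mathbb E\{z(J)z(J)^\top\}$ and $g_i(J)=\mathbb E\{z_iz(J)\}$. Following Sit et al. (2019), we let $p_n\to\infty$ and assume the conditions below, with constants that do not depend on $n$.

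(C1) $\log p_n=o(f(n)\wedge n)$ for a model-dependent function $f$.

(C2) $P(\|\tilde\beta-\beta\|_1>\lambda)\to0$ for some $\lambda=O((\log p_n/n)^{1/2})$.

(C3) $|z_j|\le C$ for all $j$.

(C4) $\sup_n\sum_j|\beta_j\sigma_j|<\infty$.

(C5) For some $0\le\gamma<1$, we have $n^\gamma=o((n/\log p_n)^{1/2})$ and $\liminf_n n^\gamma\min_{j\in N_n}\beta_j^2\sigma_j^2>0$.

(C6) For some $\delta,M>0$, every $J$ with $1\le\#(J)\le K_n$ satisfies $\lambda_{\min}(\Gamma(J))>\delta$ and $\|\Gamma^{-1}(J)g_i(J)\|_1<M$ for $i\notin J$.

**Remark 1.** *The accepted manuscript of Sit et al. prints $\lambda=O(\log p_n/n)$ in (C2), while its Remark 2 computes with $\lambda^2$ of that order. The version above covers both. As in that paper, the survival model and the censoring enter the theorems only through (C2).*

The main theorem is the following.

**Theorem 1** (Sit et al. 2019)**.** *Assume (C1)–(C6), $K_n/n^\gamma\to\infty$ and $K_n=O((n/\log p_n)^{1/2})$. Then*
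$$\lim_{n\to\infty}P(N_n\subseteq\hat J_{K_n})=1.$$

To choose a model along the path, take $w_n\to\infty$ with $w_n\log p_n=o(n^{1-2\gamma})$ and set
$$\mathrm{HDIC}(J)=nR(J)\{1+n^{-1}\#(J)\,w_n\log p_n\}.$$
Let $\hat k$ be any minimizer of $\mathrm{HDIC}(\hat J_k)$ over $1\le k\le K_n$. Let $\tilde k$ be the first $k$ in this range with $N_n\subseteq\hat J_k$, or $\infty$ if there is none. The trimmed set of Ing & Lai (2011) is
$$\hat N_n=\{j\in\hat J_{\hat k}:\mathrm{HDIC}(\hat J_{\hat k}\setminus\{j\})>\mathrm{HDIC}(\hat J_{\hat k})\}$$
if $\hat k>1$, and $\hat N_n=\hat J_1$ if $\hat k=1$.

**Theorem 2** (Sit et al. 2019)**.** *Under the assumptions of Theorem 1, with $w_n$ as above,*
$$\lim_{n\to\infty}P(\hat k\ge\tilde k)=1\qquad\text{and}\qquad\lim_{n\to\infty}P(N_n\subseteq\hat N_n)=1.$$

**Remark 2.** *The main text of the accepted manuscript leaves $\tilde\beta$ and $\hat N_n$ implicit. We take $\tilde\beta$ from (2.1) and $\hat N_n$ from the theorem of Ing & Lai to which it refers. The last assertion is printed there without a limit, which must be understood because (C2) is asymptotic.*

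**Remark 3.** *The proofs use neither (C1) nor the bound $M$ in (C6). If Lemma 3 below replaces Hoeffding's inequality, the same proofs give both theorems under (C3), (C4), the lower bound on the coefficients in (C5), the eigenvalue bound in (C6), and the weaker rate conditions*
$$n^\gamma=o(K_n),\qquad K_n=o((n/\log p_n)^{2/3}),\qquad 0\le w_n\log p_n=o(n^{1-\gamma}),$$
*with any $\lambda=o(n^{-\gamma/2})$ in (C2).*

## 3 Discussion

Theorem 1 follows from two deterministic bounds on $R(J)$. The upper bound, Lemma 1, concerns the algorithm and involves no eigenvalue, signal strength or estimation error. The lower bound, Lemma 2, concerns the model and makes no reference to the algorithm.

Compared with the route of Ing & Lai (2011), this removes the population algorithm, the uniform comparison of scores, the inverses of sample Gram matrices and the constant $M$. The gain-per-step route is the shortest earlier argument that we know. Compared with it, no projected signal or projected error has to be bounded along the path, and no separate comparison of the criterion at consecutive steps is needed.

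Those papers treat noisy responses, for which the identity (2.1) with an $\ell_1$ bound is not available, and we do not claim to reprove their results. We have not seen the supplement of Sit et al. (2019), so the comparison with their proof rests on their description of the theorems as modifications of Ing & Lai's. Like theirs, the theorems here do not exclude over-selection.

The individual tools are known. Lemma 1 is the argument of DeVore & Temlyakov (1996), and Barron et al. (2008) used such bounds in the sample norm to study prediction. Passing from entrywise errors to sparse eigenvalues is standard (van de Geer & Bühlmann 2009).

Lemma 3, which the two theorems need only for trimming, uses Maurey's sampling method (Pisier 1981) in the manner of Schapire et al. (1998). Oliveira (2013) applies such sampling to quadratic forms, and Rudelson & Zhou (2013) obtain stronger eigenvalue bounds for bounded designs with heavier tools.

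## Supplementary Materials

We write $N=N_n$ and $K=K_n$. The only result quoted without proof is the inequality of Hoeffding (1963): the average of $n$ independent variables with values in $[-a,a]$ differs from its expectation by more than $t$ with probability at most $2\exp\{-nt^2/(2a^2)\}$.

### A1 Two Bounds on the Residual

**Lemma 1.** *Let $A=\sum_{j\notin\hat J_1}|\tilde\beta_j|\,\|x_j\|$. Then $R(\hat J_k)\le A^2/k$ for $1\le k\le K$.*

*Proof.* Write $r_k=r(\hat J_k)$ and $R_k=R(\hat J_k)$. By (2.1) and the triangle inequality, $R_1\le A^2$. For $k\ge1$, the residual $r_k$ is orthogonal to the selected columns, so
$$R_k=\langle r_k,\hat{\mathbf Y}\rangle=\sum_{j\notin\hat J_k}\tilde\beta_j\langle r_k,x_j\rangle\le A\mu_k.$$
Regressing $r_k$ on the next selected column alone already reduces its squared norm by $\mu_k^2$. Hence, as long as $R_{k+1}>0$,
$$\frac1{R_{k+1}}-\frac1{R_k}=\frac{R_k-R_{k+1}}{R_kR_{k+1}}\ge\frac{\mu_k^2}{R_k^2}\ge\frac1{A^2}.$$
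Summing gives the claim, which is trivial once the residual vanishes. ∎

The second bound assumes that, for some $\eta\ge0$,
$$\|Xv\|^2\ge\tfrac12\,\mathbb E(v^\top z)^2-\eta\|v\|_1^2\qquad\text{for all }v\in\mathbb R^p. \tag{A.1}$$

**Lemma 2.** *Assume (C3), the eigenvalue bound in (C6), (A.1) and $\|\tilde\beta-\beta\|_1\le\lambda$. If $d=\#(J\cup N)$ satisfies $d\le K$ and $\eta d\le\delta/4$, then*
$$R(J)^{1/2}\ge\tfrac12\sqrt\delta\,|\beta_j|-C\lambda\qquad\text{for every }j\notin J.$$

*Proof.* By (2.1), $r(J)=Xv+X(\tilde\beta-\beta)$ for a vector $v$ that agrees with $\beta$ outside $J$. The second term has norm at most $C\lambda$. Since $v$ is supported on $J\cup N$, we have $\|v\|_1^2\le d\|v\|_2^2$, and so
$$\|Xv\|^2\ge(\delta/2-\eta d)\|v\|_2^2\ge\delta\beta_j^2/4 .$$
The triangle inequality finishes the proof. ∎

### A2 Proof of Theorem 1

Let $n$ be large. By (C5) and $\sigma_j\le C$, there is a constant $c>0$ such that $|\beta_j|\ge b:=cn^{-\gamma/2}$ for all $j\in N$. Conditions (C4) and (C5) give $\#(N)=O(n^{\gamma/2})$, and (C2) and (C5) give $\lambda=o(b)$. Put $m=\lceil(n^\gamma K)^{1/2}\rceil$, so that
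$$1/m=o(b^2),\qquad \#(N)\le m,\qquad m=o(K).$$

Take $\eta=3C^2(\log p/n)^{1/2}$. By Hoeffding's inequality and a union bound, with probability at least $1-2p^{-5/2}$ all entries of $n^{-1}X^\top X-\mathbb E(zz^\top)$ are at most $\eta$ in absolute value. This implies (A.1). Thus the event $\Omega_n$ on which both (A.1) and $\|\tilde\beta-\beta\|_1\le\lambda$ hold has probability tending to one. We work on $\Omega_n$, where all the order bounds below are non-random.

The quantity $A$ of Lemma 1 is bounded. Indeed, for mean-zero covariates (C6) gives $\sigma_j^2>\delta$, so $A\le C(\|\beta\|_1+\lambda)=O(1)$ by (C4). Section A4 checks that $A=O(1)$ for arbitrary means.

Since $2m\le K$ and $\eta m\to0$, Lemma 2 gives
$$R(J)\ge\delta b^2/16\qquad\text{whenever }\#(J)\le m\text{ and }N\not\subseteq J. \tag{A.2}$$
But Lemma 1 gives $R(\hat J_m)\le A^2/m=o(b^2)$. Therefore $N\subseteq\hat J_m\subseteq\hat J_K$. ∎

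### A3 Proof of Theorem 2

On $\Omega_n$, the definition of $\hat k$ and Lemma 1 give
$$R(\hat J_{\hat k})\le\frac{\mathrm{HDIC}(\hat J_{\hat k})}n\le\frac{\mathrm{HDIC}(\hat J_m)}n\le A^2\Big(\frac1m+\frac{w_n\log p}n\Big)=o(b^2). \tag{A.3}$$
We have shown that $\tilde k\le m$. If $\hat k<\tilde k$, then (A.2) applies to $\hat J_{\hat k}$ and contradicts (A.3). This proves the first assertion.

For trimming we need Lemma 2 for sets of size up to $K$. Hoeffding's inequality gives only $\eta K=O(1)$, so we use a smaller $\eta$.

**Lemma 3.** *Assume (C3), $p\to\infty$ and $\log p=o(n)$. With probability at least $1-1/(2p)$, (A.1) holds with a non-random $\eta=O((\log p/n)^{2/3})$.*

*Proof.* By rescaling, assume $C=1$. Put $q=\lceil\{n/\log(2p)\}^{1/3}\rceil$ and $t=12q\log(2p)/n$. Consider the functions $W=UU'$ of $z$, where each of $U$ and $U'$ is an average of $q$ terms from $\{\pm z_1,\ldots,\pm z_p\}$, repetition allowed. There are at most $(2p)^{2q}$ such functions, and $|W|\le1$.

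Since $e^{-u}\le1-u+u^2$ for $|u|\le1$, we have $\mathbb Ee^{-W/4}\le\exp\{-\mathbb E(W-W^2/4)/4\}$. By Markov's inequality,
$$\frac1n\sum_{i=1}^nW(\mathbf Z_i)\ge\mathbb E(W-W^2/4)-t \tag{A.4}$$
fails with probability at most $e^{-nt/4}=(2p)^{-3q}$. With probability at least $1-1/(2p)$, it therefore holds for all these $W$. Fix such a sample.

By homogeneity it suffices to treat $\|v\|_1=1$. Put $h=v^\top z$. Draw the $2q$ terms of $U$ and $U'$ independently, each equal to $\mathrm{sign}(v_j)z_j$ with probability $|v_j|$, and write $\mathbb E^*$ for expectation over this draw. For fixed $z$, the variables $U$ and $U'$ are independent, with mean $h\in[-1,1]$ and variance at most $1/q$. Hence
$$\mathbb E^*W=h^2,\qquad \mathbb E^*W^2\le(h^2+1/q)^2\le2h^2+2/q^2.$$
Applying $\mathbb E^*$ to (A.4) yields $\|Xv\|^2\ge\frac12\mathbb Eh^2-1/(2q^2)-t$. Both $1/q^2$ and $t$ are $O((\log p/n)^{2/3})$. ∎

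Now intersect $\Omega_n$ with the event of Lemma 3, whose $\eta$ satisfies $\eta K\to0$. We know that $N\subseteq\hat J_{\hat k}$, which settles the case $\hat k=1$. Otherwise let $j\in N$ and $J=\hat J_{\hat k}\setminus\{j\}$. Then $\#(J\cup N)=\hat k\le K$, so Lemma 2 and (A.3) give
$$\mathrm{HDIC}(J)\ge nR(J)\ge n\delta b^2/16>\mathrm{HDIC}(\hat J_{\hat k}).$$
Hence $j\in\hat N_n$. ∎

### A4 Covariates with Non-zero Means

It remains to show that $A=O(1)$ on $\Omega_n$ when the covariates are not centred.

At most one index $l$ has $\sigma_l^2\le\delta/2$. If $i$ and $l$ were two such indices, we could choose $u_1^2+u_2^2=1$ so that $u_1z_i+u_2z_l$ has mean zero. Its second moment would then be at most $\sigma_i^2+\sigma_l^2\le\delta$, contrary to (C6).

If there is no such index, (C4) bounds $\|\beta\|_1$ and hence $A$, as before. If there is one, (C4) and $\|\tilde\beta-\beta\|_1\le\lambda$ still give
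$$A':=\sum_{j\ne l}|\tilde\beta_j|\,\|x_j\|=O(1).$$
When $\hat J_1=\{l\}$, we have $A=A'$. Otherwise $l\notin\hat J_1$. The first step of OGA picks the best single column, so Lemma 2 gives
$$\tfrac12\sqrt\delta\,|\beta_l|-C\lambda\le R(\hat J_1)^{1/2}\le R(\{l\})^{1/2}\le A'.$$
Thus $|\beta_l|=O(1)$ and $A\le A'+C(|\beta_l|+\lambda)=O(1)$. ∎
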